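# Quantitative uniqueness in long-term prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk showed that two forecasters who repeatedly predict the infinite future must merge in total variation unless one of them is discredited by betting, and he asked for a non-asymptotic version of this result. This paper gives one, for an arbitrary measurable observation space. Time is divided, by an explicit rule, into finite rounds that allow the current disagreement to be tested. The logarithm of the product of the bettor's two capitals is then always at least 1/16 of the sum, over the rounds, of the largest squared distance between the forecasts, minus 3. The constant 1/16 is optimal, and square summability is exactly what can be enforced. The result fails for the Hellinger distance. Under radical probabilism we obtain a similar inequality, and we identify the limit of the distance without assuming any agreement between the forecasters.

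> But this long run is a misleading guide to current affairs.
>
> Keynes (1923, Chap. 3)

## 1 Introduction

This paper is about how much two successful probability forecasters can disagree. The principle that they must eventually agree is known as *Jeffreys's law* (Dawid, 1984). In game-theoretic probability (Shafer and Vovk, 2019), a forecaster counts as successful as long as Sceptic, who bets at the announced prices, does not become rich.

For one-step-ahead prediction the law is an inequality: the sum of the squared distances between the forecasts is bounded in terms of Sceptic's capital (Vovk, 2009). For prediction of the infinite future it has been a limit theorem. The measure-theoretic version is due to Blackwell and Dubins (1962). The game-theoretic version is the main theorem of Vovk (2024): for a finite observation space, Sceptic can ensure that either the forecasts merge in total variation or one of his two capitals tends to infinity. That paper poses the problems of making the theorem quantitative, so as to connect it with the one-step inequality, and of allowing infinite observation spaces.

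We solve both problems. No rate of merging is possible in ordinary time, since the forecasters may disagree about an arbitrarily remote observation. We therefore measure time in *rounds*, whose lengths reflect how far ahead the disagreement lies. Counted in rounds, forecasts for the infinite future obey an inequality of the same form as one-step-ahead forecasts. Each round is charged for the *largest* distance that occurs in it, so the inequality controls every forecast and implies Vovk's theorem.

Section 2 states the inequality and shows that it is optimal in several respects. Section 3 treats the case where the observations need never become known. All theorems are proved in Sect. 4. Section 5 discusses earlier work and derives a quantitative Blackwell–Dubins theorem, and Sect. 6 lists open questions.

## 2 Jeffreys's law as an inequality

Let $\mathbf Y$ be a measurable space, and let $\mathfrak P(\mathbf Y^\infty)$ be the set of probability measures on $\mathbf Y^\infty$ with the product $\sigma$-algebra. Write $\mathcal A_m$ for the $\sigma$-algebra generated by the first $m$ coordinates, and $\mathcal A_\infty$ for the *algebra* $\bigcup_m\mathcal A_m$. A *portfolio* is a finite linear combination of indicators of events in $\mathcal A_\infty$. We abbreviate $\int f\,\mathrm dP$ to $Pf$.

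**Protocol 1. Double testing protocol.** Set $\mathcal K^{\rm I}_0=\mathcal K^{\rm II}_0:=1$. For $n=0,1,2,\dots$:

1. Forecasters I and II announce $P_n,Q_n\in\mathfrak P(\mathbf Y^\infty)$, respectively.
2. If $n>0$,
$$
\begin{aligned}
\mathcal K^{\rm I}_n&:=\mathcal K^{\rm I}_{n-1}+P_nf^{\rm I}_{n-1}(y_n,\cdot)-P_{n-1}f^{\rm I}_{n-1},\\
\mathcal K^{\rm II}_n&:=\mathcal K^{\rm II}_{n-1}+Q_nf^{\rm II}_{n-1}(y_n,\cdot)-Q_{n-1}f^{\rm II}_{n-1}.
\end{aligned}
$$
3. Sceptic announces portfolios $f^{\rm I}_n,f^{\rm II}_n$.
4. Reality announces $y_{n+1}\in\mathbf Y$.

Here $P_n$ and $Q_n$ are forecasts for $(y_{n+1},y_{n+2},\dots)$. Sceptic buys a portfolio from each forecaster and sells it back one step later. His strategies are required to keep both capitals nonnegative. For finite $\mathbf Y$ this is the protocol of Vovk (2024), with the forecasts numbered from 0. We put
$$
L_n:=\ln\mathcal K^{\rm I}_n+\ln\mathcal K^{\rm II}_n .
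$$

Let $\|P-Q\|:=2\sup_E|P(E)-Q(E)|\in[0,2]$. Let $D_n(m)$ be this distance between the restrictions of $P_n$ and $Q_n$ to $\mathcal A_m$. Every event can be approximated in $(P_n+Q_n)$-measure by events in $\mathcal A_\infty$, so $D_n(m)$ increases to $D_n(\infty):=\|P_n-Q_n\|$.

Fix a *range* $r\in\{1,2,\dots,\infty\}$ and set $D_n:=D_n(r)$. The main case is $r=\infty$, while $r=1$ is one-step-ahead prediction. For $\beta\in(0,1)$ define
$$
T_n(\beta):=n+\min\{m\ge1: D_n(m)\ge\beta D_n\}.
$$
This time is finite, at most $n+r$, and known at step $n$. The observations up to $T_n(\beta)$ account for at least a fraction $\beta$ of the disagreement at step $n$.

We use two ways of dividing the steps into consecutive rounds, the first round starting at step 0.

- **Plain rounds.** If a round starts at step $a$, the next one starts at step $T_a(1/2)$. So a round lasts for one half-life of the disagreement with which it opens.
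- **Extended rounds.** Let the $k$th round start at step $a$, and put $\beta_k:=1-2^{-k}$. Step $a$ is a *record*. A later step $n$ of the round is a record if $\beta_kD_n>D_i$, where $i$ is the preceding record. The next round starts at the first step $b>a$ such that $b\ge T_i(\beta_k)$ for all records $i\in[a,b)$.

All rounds are finite. For extended rounds this is because the distances at the records, from the second on, are positive, grow geometrically, and are bounded by 2.

If $I_1,I_2,\dots$ are the plain rounds, set
$$
V_n:=\sum_k\ \max_{i\in I_k,\ i\le n}D_i^2\qquad(\max\emptyset:=0). \tag{1}
$$
Let $W_n$ be the same sum for the extended rounds.

**Theorem 2.** *In Protocol 1, for any $\mathbf Y$ and any range $r$:*

*(a) Sceptic has a strategy guaranteeing, for all $n$,*
$$
\ln\mathcal K^{\rm I}_n+\ln\mathcal K^{\rm II}_n\ge\frac{V_n}{100}-D_n . \tag{2}
$$

*(b) Sceptic has a strategy guaranteeing, for all $n$,*
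$$
\ln\mathcal K^{\rm I}_n+\ln\mathcal K^{\rm II}_n\ge\frac{W_n}{16}-3 . \tag{3}
$$

For example, suppose that the first strategy yields $\mathcal K^{\rm I}_n\mathcal K^{\rm II}_n\le C$ at some step $n$. Then, for all $\epsilon>0$ simultaneously, the distance has so far exceeded $\epsilon$ in at most $100(\ln C+2)/\epsilon^2$ rounds. Also,
$$
\sum_{i\le n}\frac{D_i^2}{\ell(i)}\le100(\ln C+2),
$$
where $\ell(i)$ is the length of the round containing step $i$.

**Corollary 3.** *Let $r=\infty$. Sceptic can guarantee that at least one of the following holds:*

- $\sum_k\max_{n\in I_k}\|P_n-Q_n\|^2<\infty$,
- $\mathcal K^{\rm I}_n\to\infty$,
- $\mathcal K^{\rm II}_n\to\infty$.

The rounds are finite and cover all steps, so the first alternative implies $\|P_n-Q_n\|\to0$. Hence Corollary 3 contains the main theorem of Vovk (2024).

The next theorem marks the limits of what Sceptic can do. Let $H(P,Q):=\int\sqrt{\mathrm dP\,\mathrm dQ}$, so that $1-H$ is the squared Hellinger distance.

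**Theorem 4.** *Let $\mathbf Y=\{-1,0,1\}$ and $r=\infty$, and fix any strategy for Sceptic.*

*(a) For all $c>1/16$ and $C\in\mathbb R$ there are a play and a step $n$ with $L_n<cW_n-C$.*

*(b) Let $\ell_k$ be positive integers, and let $\delta_k\in(0,2)$ satisfy $\sum_k\delta_k^2<\infty$. There is a play with both capitals bounded in which, for every $k$, the $k$th round has length $\ell_k$ and $D_n=\delta_k$ throughout it.*

*(c) There is a play with both capitals bounded and $\sum_k\max_{n\in I_k}(1-H(P_n,Q_n))=\infty$.*

*(d) There are a play with both capitals bounded and a set $A$ of steps such that the intervals $[n,T_n(1/2))$, $n\in A$, are disjoint and $\sum_{n\in A}D_n^2=\infty$.*

*In the plays of (a)–(c), plain and extended rounds coincide.*

By (a), the factor $1/16$ in (3) is the best possible. By (b), square summability in Corollary 3 cannot be strengthened, and there is no rate in ordinary time. By (c), total variation cannot be replaced by the Hellinger distance, in contrast to one-step-ahead prediction. By (d), the intervals being counted cannot be selected with hindsight.

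## 3 Agnostic probabilism

Radical probabilism (Jeffrey, 1992) does not assume that observations ever become certain. In the following protocol, which for finite $\mathbf Y$ is also taken from Vovk (2024), every forecast concerns the whole sequence $(y_1,y_2,\dots)$.

**Protocol 5. Double agnostic testing protocol.** Set $\mathcal K^{\rm I}_0=\mathcal K^{\rm II}_0:=1$. For $n=0,1,2,\dots$:

1. Forecasters I and II announce $P_n,Q_n\in\mathfrak P(\mathbf Y^\infty)$, respectively.
2. If $n>0$,
$$
\mathcal K^{\rm I}_n:=\mathcal K^{\rm I}_{n-1}+(P_n-P_{n-1})f^{\rm I}_{n-1},\qquad
\mathcal K^{\rm II}_n:=\mathcal K^{\rm II}_{n-1}+(Q_n-Q_{n-1})f^{\rm II}_{n-1}.
$$
3. Sceptic announces portfolios $f^{\rm I}_n,f^{\rm II}_n$.

In this protocol we define the *gap* on an event and the distance by
$$
G_n(E):=2\bigl(P_n(E)-Q_n(E)\bigr),\qquad D_n:=\sup_{E\in\mathcal A_{n+r}}G_n(E).
$$
For $r=\infty$ we again have $D_n=\|P_n-Q_n\|$.

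There are now no observations to end a round, so we leave this decision to a further player, Umpire, who moves just before Sceptic. He opens the first round at step 0. Whenever he opens a round, at step $a$ say, he names an event $F\in\mathcal A_{a+r}$. He may open the next round at a later step $b$, or never. His only obligations are
$$
G_a(F)\ge D_a/2,\qquad G_b(F)\le G_a(F)-D_a/2. \tag{4}
$$
Define $V_n$ by (1), using Umpire's rounds.

**Theorem 6.** *In Protocol 5, Sceptic has a strategy guaranteeing (2) for all $n$, however Umpire plays.*

Say that the forecasters *agree weakly* if $G_n(E)\to0$ for every $E\in\mathcal A_\infty$. In that case Umpire can end every round by choosing $F$ with $G_a(F)\ge\frac34D_a$, and $F=\emptyset$ if $D_a=0$. Theorem 6 therefore quantifies the theorem of Vovk (2024, Sect. 3) that successful forecasters who agree weakly merge in total variation.

The assumption of weak agreement can also be dropped.

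**Theorem 7.** *In Protocol 5, Sceptic can guarantee that $\mathcal K^{\rm I}_n\to\infty$, or $\mathcal K^{\rm II}_n\to\infty$, or*
$$
\lim_{n\to\infty}\|P_n-Q_n\|=D_*:=\sup_{E\in\mathcal A_\infty}\liminf_{n\to\infty}G_n(E).
$$

Weak agreement gives $D_*=0$. If $P_n$ and $Q_n$ converge on $\mathcal A_\infty$ to probability measures $P$ and $Q$, then $D_*=\|P-Q\|$. Under such convergence, total variation is in general only lower semicontinuous, but along the forecasts of successful forecasters it is continuous.

## 4 Proofs

### 4.1 A betting lemma

We work in Protocol 5. All our strategies are built from the following scheme, started at some step $a$. At each step $i\ge a$ Sceptic picks an event $E_i\in\mathcal A_\infty$ and a *stake* $\lambda_i\ge0$. He sets
$$
s_i:=2\cdot1_{E_i}-1,\qquad S_i:=\sum_{j=a}^i\lambda_js_j,
$$
and plays
$$
f^{\rm I}_i:=\mathcal K^{\rm I}_i\,\frac{e^{-S_i}}{P_ie^{-S_i}},\qquad
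f^{\rm II}_i:=\mathcal K^{\rm II}_i\,\frac{e^{S_i}}{Q_ie^{S_i}}. \tag{5}
$$
These are portfolios, since $S_i$ takes finitely many values, each on an event in $\mathcal A_\infty$. Each costs exactly the corresponding capital, so $\mathcal K^{\rm I}_{i+1}=P_{i+1}f^{\rm I}_i>0$ and $\mathcal K^{\rm II}_{i+1}=Q_{i+1}f^{\rm II}_i>0$.

**Lemma 8.** *If Sceptic follows this scheme at steps $a,\dots,n-1$, then*
$$
L_n-L_a\ge\sum_{i=a}^{n-1}\lambda_i\bigl(G_i(E_i)-G_n(E_i)\bigr)-\Bigl(\sum_{i=a}^{n-1}\lambda_i\Bigr)^2 .
$$

*Proof.* Put $\Lambda_i(S):=\ln P_ie^{-S}+\ln Q_ie^{S}$ and $t_i:=\lambda_a+\dots+\lambda_i$, with $S_{a-1}:=0$ and $t_{a-1}:=0$. By (5), $L_{i+1}-L_i=\Lambda_{i+1}(S_i)-\Lambda_i(S_i)$. Since $\Lambda_a(0)=0$, summation gives
$$
L_n-L_a=\sum_{i=a}^{n-1}\bigl(\Lambda_i(S_{i-1})-\Lambda_i(S_i)\bigr)+\Lambda_n(S_{n-1}). \tag{6}
$$

For a probability measure $P$ and a bounded measurable $g$, let $P^g$ have density $e^g/Pe^g$ with respect to $P$. Let $|s|\le1$. The derivative of $\theta\mapsto P^{\theta g}s$ is the covariance of $s$ and $g$ under $P^{\theta g}$, which is at most $\sup|g|$ in absolute value. Hence $|P^gs-Ps|\le\sup|g|$.

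Take $g=S_{i-1}+us_i$ with $u\ge0$, so that $|g|\le t_{i-1}+u$. Since $P_is_i-Q_is_i=G_i(E_i)$,
$$
-\frac{\mathrm d}{\mathrm du}\Lambda_i(S_{i-1}+us_i)=P_i^{-g}s_i-Q_i^{g}s_i\ge G_i(E_i)-2(t_{i-1}+u).
$$
Integration over $u\in[0,\lambda_i]$ gives
$$
\Lambda_i(S_{i-1})-\Lambda_i(S_i)\ge\lambda_iG_i(E_i)-(t_i^2-t_{i-1}^2).
$$
By Jensen's inequality,
$$
\Lambda_n(S_{n-1})\ge Q_nS_{n-1}-P_nS_{n-1}=-\sum_{i=a}^{n-1}\lambda_iG_n(E_i).
$$
Substituting the last two bounds into (6) proves the lemma. ∎

### 4.2 Proof of Theorem 6

Sceptic restarts the scheme in every round. He places a large stake on Umpire's event and adds small stakes whenever the distance reaches a new maximum. The small bets may show a loss at the end of the round, but only if the distance is large at that moment. In that case the large stake of the next round pays for them.

Consider a round that starts at step $a$, and let the next one start at $b\le\infty$. Put $x:=D_a$ and $M_i:=\max_{a\le j\le i}D_j$. Sceptic chooses

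- $E_a:=F$ and $\lambda_a:=x/4$;
- for $a<i<b$, an event $E_i\in\mathcal A_{i+r}$ with $G_i(E_i)\ge0.98D_i$, and $\lambda_i:=(M_i-M_{i-1})/24$.

Fix a finite $n$ with $a<n\le b$, and put $z:=M_{n-1}-x$. The stakes placed before step $n$ sum to $x/4+z/24$. All the events used belong to $\mathcal A_{n+r}$, so $G_n(E_i)\le D_n$.

Let $\Delta:=0$ if $n=b$ and $\Delta:=D_n/2$ otherwise. By (4) and $x\le2$,
$$
\lambda_a\bigl(G_a(F)-G_n(F)\bigr)\ge x^2/8-\Delta .
$$
For $i>a$, the stake $\lambda_i$ is positive only if $D_i=M_i$. Using $M_i(M_i-M_{i-1})\ge(M_i^2-M_{i-1}^2)/2$, we obtain
$$
\sum_{a<i<n}\lambda_iG_i(E_i)\ge\frac{0.98}{48}(2xz+z^2).
$$
Moreover,
$$
\sum_{a<i<n}\lambda_iG_n(E_i)\le\frac{zD_n}{24}\le\frac{D_n^2}{20}+\frac{5z^2}{576}.
$$
Lemma 8 now gives
$$
\begin{aligned}
L_n-L_a+\frac{D_n^2}{20}+\Delta
&\ge\frac{x^2}{8}+\frac{0.98}{48}(2xz+z^2)-\frac{5z^2}{576}-\Bigl(\frac x4+\frac z{24}\Bigr)^2\\
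&=\frac{x^2}{16}+\frac{xz}{50}+\frac{z^2}{100}
\ \ge\ \frac{x^2}{20}+\frac{(x+z)^2}{100}.
\end{aligned}
$$
In other words,
$$
\Bigl(L_n+\frac{D_n^2}{20}\Bigr)-\Bigl(L_a+\frac{D_a^2}{20}\Bigr)\ge\frac{M_{n-1}^2}{100}-\Delta . \tag{7}
$$

Now let $n\ge1$ be arbitrary. Add (7) over the rounds that start before $n$, stopping the last of them at $n$. Only the last can have $\Delta\neq0$, so
$$
L_n\ge\frac{V_{n-1}}{100}-\frac{D_n^2}{20}-\frac{D_n}2 .
$$
Since $V_n\le V_{n-1}+D_n^2$ and $D_n^2\le2D_n$, this implies (2). For $n=0$, (2) reads $0\ge D_0^2/100-D_0$, which is true. ∎

### 4.3 Proof of Theorem 2 and Corollary 3

Protocol 1 embeds in Protocol 5. Replace $P_n$ and $Q_n$ by their images under $\omega\mapsto(y_1,\dots,y_n,\omega)$. If a strategy for Protocol 5 then recommends $f$ at step $n$, play $f(y_1,\dots,y_n,\cdot)$ in Protocol 1. The capitals in the two protocols coincide. Under this embedding, for finite $m$,
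$$
D_n(m)=\max_{E\in\mathcal A_{n+m}}G_n(E),\qquad G_n(E)=0\ \text{ for all }E\in\mathcal A_n. \tag{8}
$$
The maximum is attained by the Hahn decomposition. In particular, the two definitions of $D_n$ agree.

*Part (a).* At the first step $a$ of a plain round put $b:=T_a(1/2)$. By (8) there is $F\in\mathcal A_b\subseteq\mathcal A_{a+r}$ with $G_a(F)\ge D_a/2$, and necessarily $G_b(F)=0$. So (4) holds and Theorem 6 applies.

*Part (b).* Sceptic restarts the scheme in every extended round. Let the $k$th round be $[a,b)$, with records $a=i_1<i_2<\cdots$. Put $u_0:=0$ and $u_j:=\beta_kD_{i_j}$; this sequence is nondecreasing. At the record $i_j$ Sceptic stakes $(u_j-u_{j-1})/4$ on an event in $\mathcal A_{T_{i_j}(\beta_k)}$ whose gap is at least $u_j$. Such an event exists by (8). At all other steps his stake is 0.

Let $a<n\le b$, and let $i_p$ be the last record before $n$. The stakes placed before $n$ sum to $u_p/4\le1/2$, and $\sum_{j\le p}u_j(u_j-u_{j-1})\ge u_p^2/2$. By Lemma 8,
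$$
L_n-L_a\ge\frac{u_p^2}{8}-\frac{u_p^2}{16}-\sum_{i=a}^{n-1}\lambda_iG_n(E_i).
$$
The last sum is at most 1. It vanishes for $n=b$, because all events with positive stakes lie in $\mathcal A_b$.

Let $M:=\max_{a\le i<n}D_i$. The definition of a record gives $M\le D_{i_p}/\beta_k$, so
$$
\frac{u_p^2}{16}\ge\frac{\beta_k^4M^2}{16}\ge\frac{M^2}{16}-2^{-k},
$$
where we used $1-\beta_k^4\le4\cdot2^{-k}$ and $M^2\le4$. Summing over the rounds yields $L_n\ge W_{n-1}/16-2$ for $n\ge1$. Since $W_n\le W_{n-1}+4$ and $W_0\le4$, (3) follows.

*Corollary 3.* If the series diverges, then by (2) at least one capital is unbounded. We apply a standard transformation to each of the two accounts (cf. Vovk, 2009, Lemma 1). Let $\sigma_j$ be the first step at which $\mathcal K_n\ge2^j$, and replace $\mathcal K_n$ by $\sum_{j\ge1}2^{-j}\mathcal K_{\min(n,\sigma_j)}$. This only rescales Sceptic's moves. The new capital is at least $\#\{j:\sigma_j\le n\}$, so it tends to infinity if the old one is unbounded. ∎

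### 4.4 Proof of Theorem 7

Take $r=\infty$. For rational $0<u<v<2$, consider the strategy that repeats the following cycle. Without betting, wait until $D_n>v$. Then start the scheme with the single stake $(v-u)/2$ on an event whose gap exceeds $v$. End the cycle when the gap on this event falls below $u$.

By Lemma 8, each completed cycle adds at least $(v-u)^2/4$ to $L_n$. If $D_*<u<v<\limsup_nD_n$, every wait ends, and every cycle is completed by the definition of $D_*$. So $L_n$ is unbounded.

Enumerate the pairs $(u,v)$, start the $j$th strategy at step $j$, and mix the strategies with weights $2^{-j}$. Only finitely many are active at any step, so the moves are portfolios. If $\limsup_nD_n>D_*$, one of the mixed capitals is unbounded, and the transformation of Sect. 4.3 makes it tend to infinity. The inequality $\liminf_nD_n\ge D_*$ always holds, since $D_n\ge G_n(E)$ for every $E$. ∎

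### 4.5 Proof of Theorem 4

**A common construction.** Divide the steps into deterministic finite blocks $[b_k,b_{k+1})$, where $b_1=0$. The observations of block $k$ are $y_{b_k+1},\dots,y_{b_{k+1}}$. We define probability measures $\mu$ and $\nu$, under each of which the blocks are independent. Block $k$ carries the following variables, each with finitely many values:

- a time $\tau_k\in\{b_k+1,\dots,b_{k+1}\}\cup\{\infty\}$ and a bias $U_k\in(0,1)$;
- signals, announced at steps of the block;
- a uniformly random sign $\xi_k$, independent of these variables and announced at step $b_k$.

Their joint law is the same under $\mu$ and $\nu$. Given them, all observations of the block are 0, except for $y_{\tau_k}$ if $\tau_k<\infty$. That observation is $\pm1$, with mean $\xi_kU_k$ under $\mu$ and mean $-\xi_kU_k$ under $\nu$.

Let $\mathcal F_n$ be the finite $\sigma$-algebra generated by $y_1,\dots,y_n$ and the announcements up to step $n$. Its null atoms are the same for $\mu$ and $\nu$. Let $P_n$ and $Q_n$ be the conditional laws of $(y_{n+1},y_{n+2},\dots)$ given $\mathcal F_n$ under $\mu$ and $\nu$. By the tower property, $\mathcal K^{\rm I}$ is a nonnegative $\mu$-martingale and $\mathcal K^{\rm II}$ is a nonnegative $\nu$-martingale.

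Let $n$ lie in block $k$. The signs of later blocks are still unknown, so the observations of those blocks form a common independent factor of $P_n$ and $Q_n$. This factor affects neither total variation nor $H$. Summing over the position and the value of the nonzero observation in block $k$, we find
$$
D_n(m)=2\,\mathbb E\bigl[U_k1_{\{n<\tau_k\le n+m\}}\mid\mathcal F_n\bigr] \tag{9}
$$
for finite $m$. In (a)–(c) we shall have $\tau_k\in\{b_{k+1},\infty\}$ and $D_{b_k}>0$. By (9), rounds of both kinds are then exactly the blocks.

Kakutani's (1948) theorem says that two product measures with equivalent factors are equivalent if the product of the Hellinger integrals of the factors is positive. The two laws of block $k$ are equivalent, and their Hellinger integral is $1-\mathbb E\bigl[(1-\sqrt{1-U_k^2})1_{\{\tau_k<\infty\}}\bigr]$. So if
$$
\sum_k\mathbb E\bigl[U_k^21_{\{\tau_k<\infty\}}\bigr]<\infty, \tag{10}
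$$
then $\mu$ and $\nu$ are equivalent, and *both* capitals are bounded $\mu$-almost surely.

*Part (a).* We use a standard near-extremal martingale for Doob's $L^2$ inequality. Let $q>1$, $\theta:=q/(q+1)$ and $X_0:=1$. From $q^i$ the process moves to $q^{i+1}$ with probability $q^{-2}$; otherwise it falls to $\theta q^i$ and stays there. It is a martingale, and $X^*:=\max_{i\le\ell}X_i$ satisfies
$$
\mathbb E(X^*)^2=1+\ell(1-q^{-2}),\qquad \mathbb EX_\ell^2=1+\theta^2\ell(1-q^{-2}).
$$
Since $4c>1/4$, we can take $q$ close to 1 and then $\ell$ large so that $\mathbb EX_\ell^2<4c\,\mathbb E(X^*)^2$.

Give every block the length $\ell+1$ and its own copy of $X$, with $X_i$ announced at step $b_k+i$. Put $\tau_k:=b_{k+1}$ and $U_k:=\eta X_\ell$ for a small $\eta>0$. By (9), $D_{b_k+i}=2\eta X_i$. For $\eta$ small enough,
$$
\rho:=\mathbb E\Bigl[e^{2c\eta^2(X^*)^2}\sqrt{1-\eta^2X_\ell^2}\Bigr]
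=1+\frac{\eta^2}2\bigl(4c\,\mathbb E(X^*)^2-\mathbb EX_\ell^2\bigr)+O(\eta^4)>1 .
$$
Let $n=b_{k+1}$, and let $R$ give mass $\sqrt{\mu(B)\nu(B)}$ to each atom $B$ of $\mathcal F_n$. Independence of the blocks gives $\int e^{cW_n/2}\,\mathrm dR\ge\rho^k$. By the Cauchy–Schwarz inequality,
$$
\int e^{L_n/2}\,\mathrm dR\le\sqrt{\mathbb E_\mu\mathcal K^{\rm I}_n\;\mathbb E_\nu\mathcal K^{\rm II}_n}=1 .
$$
So $L_n\le cW_n-2k\ln\rho$ on some atom of positive mass. It remains to take $k$ large.

*Part (b).* Use blocks of lengths $\ell_k$ without signals, and put $\tau_k:=b_{k+1}$ and $U_k:=\delta_k/2$. Then (10) holds, and $D_n=\delta_k$ in block $k$ by (9).

*Part (c).* Let $h_k:=\lceil\log_2((k+2)\ln^2(k+2))\rceil$, so that $\sum_k2^{-h_k}<\infty$ and $\sum_kh_k2^{-h_k}=\infty$. Block $k$ has length $h_k+1$. Its signals $\pi_0,\dots,\pi_{h_k}$ start from $2^{-h_k}$ and at each step double or drop to 0, with equal probabilities. Put $U_k:=1/2$. Put $\tau_k:=b_{k+1}$ if $\pi_{h_k}=1$, and $\tau_k:=\infty$ otherwise. Then (10) holds.

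At step $n=b_k+i$ the conditional probability of $\tau_k<\infty$ is $\pi_i$, so
$$
1-H(P_n,Q_n)=(1-\sqrt3/2)\,\pi_i .
$$
The maxima $\max_i\pi_i$ of different blocks are independent, lie in $[0,1]$, and have means $(1+h_k/2)2^{-h_k}$. The sum of the means diverges, so the sum of the maxima diverges almost surely.

*Part (d).* A *cell* of height 0, or *leaf*, is a single step. A cell of height $h>0$ is one step followed by two cells of height $h-1$, its left and right children. Let block $k$ be a cell of height $k^2$. Choose one of its leaves $j$ uniformly at random, and put $\tau_k:=j+1$ and $U_k:=1/(k+1)$. At the second step of each cell of positive height, a signal says whether that cell contains $j$. Condition (10) holds.

Consider a cell of positive height that contains $j$, and let $n$ be its second step. Given $\mathcal F_n$, the leaf $j$ is uniform among the leaves of this cell. By (9), $D_n=2/(k+1)$ and $[n,T_n(1/2))$ is exactly the left child. Include $n$ in $A$ if $j$ lies in the right child.

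The left children selected in this way are disjoint, and their number in block $k$ is binomial with parameters $k^2$ and $1/2$. So, independently and with probability at least $1/2$, each block contributes at least $2k^2/(k+1)^2\ge1/2$ to $\sum_{n\in A}D_n^2$. The sum diverges almost surely. ∎

**Remark 9.** This proof uses only the martingale property of the capitals. Theorem 4 therefore remains true if Sceptic may buy arbitrary bounded measurable functions of the infinite future.

## 5 Comparison with known results

### 5.1 Prediction of the infinite future

The closest work is Vovk (2024). The protocols come from there, as does the idea of finding a finite horizon that exposes a disagreement and holding a bet until that horizon. His strategy fixes a threshold $\epsilon$, waits until the Hellinger integral is below $1-\epsilon$, bets, and finally mixes over thresholds. This implicitly bounds the number of bets at each threshold, with a separate division of time and a separate mixing penalty for each.

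Theorem 2 uses one division of time and adds up disagreements of all sizes. Hellinger bets placed at the start of each round would bound the sum of the squared *opening* distances, but that gives only $\liminf_nD_n=0$. The essential step is to pass to the maximum over each round, and Theorem 4(c) shows that this step is impossible for the Hellinger distance.

Vovk's bets have the form (5) with $S$ equal to half the log-likelihood ratio of the restricted forecasts. We use bounded $S$ whose size follows the running maximum of the distance. The idea of a position proportional to a running maximum is borrowed from the pathwise proof of Doob's inequality by Acciaio et al. (2013).

Blackwell and Dubins (1962) consider conditional distributions of two measures $P\ll Q$ and prove that they merge $P$-almost surely. Theorem 2 also quantifies their result. To avoid questions of measurability we take $\mathbf Y$ countable.

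**Corollary 10.** *Let $\mathbf Y$ be countable and discrete, let $r=\infty$, and let $P,Q\in\mathfrak P(\mathbf Y^\infty)$. Let $P_n,Q_n$ be their conditional distributions of the future given $y_1,\dots,y_n$, defined arbitrarily on null histories. Then $V:=\sum_k\max_{n\in I_k}\|P_n-Q_n\|^2$ satisfies*
$$
\int e^{V/200}\sqrt{\mathrm dP\,\mathrm dQ}\le1,\qquad \mathbb E_PV\le100\,\mathrm{KL}(P\,\|\,Q),
$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence. In particular, if $P\ll Q$, then $V<\infty$ $P$-almost surely.*

*Proof.* Use the strategy of Theorem 2(a). Its capitals are martingales under $P$ and $Q$, respectively. Their logarithms are bounded for each $n$, because $|S_i|\le1/2$.

Let $\mathrm dR:=\sqrt{\mathrm dP\,\mathrm dQ}$. By (2) and the Cauchy–Schwarz inequality, $\int e^{V_n/200-D_n/2}\,\mathrm dR\le1$. As $D_n\le2$, it follows that $V<\infty$, and hence $D_n\to0$, $R$-almost everywhere. Fatou's lemma gives the first inequality. If $P\ll Q$, then $P\ll R$, which gives the last claim.

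For the second inequality assume $\mathrm{KL}(P\,\|\,Q)<\infty$, so that $P\ll Q$. Jensen's inequality gives $\mathbb E_P\ln\mathcal K^{\rm I}_n\le0$ and $\mathbb E_P\ln\mathcal K^{\rm II}_n\le\mathrm{KL}(P\,\|\,Q)$. Take expectations in (2) and use $\mathbb E_PD_n\to0$. ∎

### 5.2 One-step-ahead and finite-horizon prediction

Quantitative one-step results go back to Kakutani (1948) and Kabanov et al. (1977). Their game-theoretic form (Vovk, 2009, Theorem 2; Shafer and Vovk, 2019, Sect. 10.7) implies that Sceptic can ensure
$$
L_n\ge\frac14\sum_{i<n}D_i(1)^2. \tag{11}
$$
For $r=1$ every round is a single step, and Theorem 2 becomes (11) up to constants. Lemma 8, restarted at every step with the stake $D_i(1)/2$, gives (11) exactly. So the one-step law and the Blackwell–Dubins law are the cases $r=1$ and $r=\infty$ of one inequality. The optimal constant $1/16$ is the $1/4$ of (11) divided by the 4 of Doob's inequality.

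For a Bayesian mixture that gives weight $w$ to the true measure, Hutter (2009, Sects 1–2) records cumulative bounds of order $m\ln(1/w)$ for horizon $m$. He notes the lack of an explicit bound for $m=\infty$, and shows by example that a disagreement can remain untested for arbitrarily long; the same idea underlies Theorem 4(b). In this setting Corollary 10 gives $\mathbb E_PV\le100\ln(1/w)$ for the infinite horizon. Lattimore and Hutter (2014) use bounds on multi-step Hellinger distances summed over non-overlapping time intervals. In our terms, such bounds concern the opening distances of the rounds.

## 6 Conclusion

When time is counted in rounds, successful long-term forecasters obey a square-summability law, with an explicit bound that holds at every step. Some questions remain open:

- What is the best constant for plain rounds? Theorems 2 and 4 only place it between $1/100$ and $1/16$.
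- Which distances between total variation and the Hellinger distance satisfy an analogue of Theorem 2?
- Is there a version of Theorem 2 for forecasts revised in continuous time?

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 23:1494–1505.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886.

Dawid, A. P. (1984). Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 147:278–292.

Hutter, M. (2009). Discrete MDL predicts in total variation. *Advances in Neural Information Processing Systems 22*. arXiv:0909.4588.

Jeffrey, R. (1992). *Probability and the Art of Judgment*. Cambridge University Press.

Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR–Sbornik*, 33:203–221.

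Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

Keynes, J. M. (1923). *A Tract on Monetary Reform*. Macmillan.

Lattimore, T. and Hutter, M. (2014). Bayesian reinforcement learning with exploration. *Algorithmic Learning Theory*, 170–184.

Shafer, G. and Vovk, V. (2019). *Game-Theoretic Foundations for Probability and Finance*. Wiley.

Vovk, V. (2009). Merging of opinions in game-theoretic probability. *Annals of the Institute of Statistical Mathematics*, 61:969–993. Numbering as in arXiv:0705.0372.

Vovk, V. (2024). Asymptotic uniqueness in long-term prediction. *Proceedings of Machine Learning Research*, 230:90–104. arXiv:2312.02033.
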